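\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem,times}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Cred}{\mathscr C}
\newcommand{\B}{\mathsf B}
\newcommand{\co}{\operatorname{co}}
\newcommand{\clco}{\overline{\operatorname{co}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

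\title[Rotations and Universality in Bayesian Hull Dynamics]
{Rotations and Universality in Bayesian Hull Dynamics on Credal Hyperspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Credal hyperspaces; Bayesian updating; set-valued dynamics;
quasi-periodicity; topological entropy}
\subjclass[2020]{Primary 37B05, 54B20; Secondary 37B40, 52A20, 62F15}

\begin{document}

\begin{abstract}
Let $\Theta$ be a finite parameter space with a finite family of positive
likelihoods. The Bayesian hull update replaces a credal set on $\Theta$ by
the convex hull of all its posteriors. We classify the long run behavior of
this update for every such family. Each finitely generated credal set is
asymptotic to a rotation of a compact abelian Lie group, and for a precise
prior we identify the group. On $d\ge4$ parameters, the largest dimension
reached from a precise prior is exactly
$2\binom{d-3}{\lfloor(d-3)/2\rfloor}$. On the full credal hyperspace, we give
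necessary and sufficient conditions for convergence of all orbits, for
asymptotic quasi-periodicity of all orbits, and for zero topological entropy.
When the entropy is not zero, the update contains a copy of every
homeomorphism of every compact metric space, and the upper expectations of one
fixed observable can follow any sequence in $[0,1]$. For generic likelihoods,
this happens as soon as two parameters are strictly dominated. On an infinite
compact parameter space, it happens for an open dense set of likelihood
families.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Cred_\Theta$ be the hyperspace of \emph{credal sets} on a compact metric
space $\Theta$, that is, of nonempty compact convex sets of probability
measures. Fix positive continuous likelihoods $w_1,\ldots,w_K$, and let $T_kP$
be the posterior of $P$ under $w_k$. The \emph{Bayesian hull update} is
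\[
 \B(\mathcal P)\coloneqq\clco\Bigl(\bigcup_{k=1}^KT_k[\mathcal P]\Bigr).
\]
Its iterates have a sequential meaning. Suppose that observations are
independent given $\theta$, and that each is only known to lie in a fixed set
of $K$ outcomes, the $k$th of which has probability $w_k(\theta)$. Then
$\B^n(\mathcal P)$ is the hull of the posteriors compatible with $n$ such
observations.

\citet[Section~4.2]{source} show that $\B$ is Hausdorff-continuous and has
fixed points. They also observe that each $T_k$ is an isometry of Hilbert's
projective metric, so that positivity gives no contraction. Their analysis
stops there. We ask what the orbits of $\B$ do, and for which likelihoods they
all converge.

One might expect convergence in all cases, since $\B$ preserves inclusion, the
maps $T_k$ commute, and on a finite space every sequence $T_k^nP$ converges.
But take three parameters, the uniform prior, $w_1=(1,\frac12,\frac14)$, and
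$w_2=(1,3,9)$. The posteriors at time $n$ are proportional to $(1,t,t^2)$ with
$t=3^n6^{-j}$, $0\le j\le n$. They lie on a conic, so all of them are extreme
points of their hull. The credal set therefore retains the phase $n\log_63$
modulo one, and it never settles. In other examples the convex hull erases the
phase. The main problem is to decide exactly what survives convexification.

\textbf{Main Contributions.}
The parameter space is finite unless we say otherwise.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove that the orbits of finitely generated credal sets, and of
credal sets whose members share one support, are asymptotically
quasi-periodic. For a precise prior, we identify the limit set with the dual
of an explicit group of frequencies, and we find its largest possible
dimension. See Theorems~\ref{thm:torus} and~\ref{thm:dimension} in
Section~\ref{sec:tori}.

\item We divide all finite likelihood families into four dynamical classes by
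explicit necessary and sufficient conditions. In particular, $\B$ either has
zero entropy or contains every invertible compact metric dynamical system. All
four classes occur on three points. See Theorem~\ref{thm:main} in
Section~\ref{sec:classification}.

\item We show that only the two extreme classes are generic, and that a
dominance test separates them. On infinite compact parameter spaces, only the
universal class is generic. See Section~\ref{sec:generic}.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim}
develops the tools, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\textbf{Repeated Updating of Credal Sets.}
The map $\B$ comes from Credal Bayesian Deep Learning \citep{cbdl}, and the
closest work to ours is its fixed point analysis by \citet{source}. Their
general theorems give convergence under contraction, or from the endpoints of
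an invariant order interval. The sequential reading above is an instance of
conservative updating with incomplete observations \citep{dcz}. Learning with
multiple priors and multiple likelihoods is studied by \citet{es}, and
\citet{piatti} show that priors near the boundary of the simplex can prevent
learning. These works ask how much imprecision remains. We know of no earlier
description of the nonconvergent orbits of $\B$, nor of a necessary and
sufficient condition for their absence.

\textbf{Nonlinear Perron-Frobenius Theory.}
\citet{dchq} prove a Perron-Frobenius theorem for imprecise Markov chains.
For convex monotone homogeneous maps of $\R^d$ with a fixed point, including
upper transition operators, all orbits are asymptotically periodic
\citep{ag}. Irrational rotations cannot occur in that setting. Antichains are
used to bound periods of nonexpansive maps by \citet{ls}. Here they bound the
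dimension of a limit set.

\textbf{Hyperspace Dynamics.}
Maps induced on spaces of compact sets were studied by \citet{bs}. They may
have positive entropy when the base map does not \citep{gw,lr}, and may contain
shifts on infinite alphabets; see, for instance, \citet{burguet}. We borrow
from this literature the device of coding by subsets of a wandering orbit. For
$\B$, both convexification and the competing likelihoods can destroy such a
code, and we determine when they do.

\textbf{Convexity and Approximation Tools.}
Lemma~\ref{lem:support} is a version of the familiar description of the
boundary of a finite exponential family \citep{bn}. The proof of
Lemma~\ref{lem:extreme} uses the idea behind the positivity theorem of
\citet{krivine} for cones closed under multiplication. We also use the error
bound of \citet{hoffman}, the antichain theorem of \citet{sperner}, and basic
ergodic theory \citep{walters}.

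\section{Bayesian Tilts: Indecomposable Sets and Frequencies}\label{sec:prelim}

This section attaches two kinds of data to a set of parameters.
Indecomposability tells us when a posterior survives convexification, and
frequencies tell us at which times it can return.

Let $\Theta$ be finite. Subsets $R,S\subseteq\Theta$ are nonempty. Write
$\Prob(S)$ for the probability measures carried by $S$, $u_S$ for the uniform
one, and $Pf$ for an expectation. We use the $\ell^1$ norm on measures and its
Hausdorff metric $d_H$. Put $\N=\{0,1,\ldots\}$ and $\T=\R/\Z$.

Let $a_k=\log w_k$, and let $e_1,\ldots,e_K$ be the standard basis of $\R^K$.
For $x\in\R^K$, set
\[
 a_x\coloneqq\sum_kx_ka_k,\qquad
 \tau(x)\coloneqq\sum_kx_k,\qquad
 T_xP\coloneqq\frac{e^{a_x}P}{Pe^{a_x}},\qquad
 M_S(x)\coloneqq\operatorname*{arg\,max}_{\theta\in S}a_x(\theta).
\]
Tilts by positive functions commute, preserve supports, and map segments onto
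segments. Hence
\[
 \B^n(\mathcal P)=\co\mathcal O_n,\qquad
 \mathcal O_n\coloneqq\bigcup_{m\in\N^K,\ \tau(m)=n}T_m[\mathcal P].
\]
Let $\osc_Sf=\max_Sf-\min_Sf$. If $\supp Q=S$, then
\begin{equation}\label{eq:basic}
 \lim_{t\to\infty}T_{tx}Q=Q(\,\cdot\mid M_S(x)),\qquad
 \|T_xQ-Q\|\le\osc_Sa_x\le c_0\|x\|_\infty,
\end{equation}
where $c_0=\sum_k\osc_\Theta a_k$. The inequality follows by differentiating
$t\mapsto T_{tx}Q$.

Define the cones
\[
 C_0\coloneqq\R_+^K,\qquad
 C_k\coloneqq\{x\in\R^K:x_l\ge0\text{ for all }l\ne k\}\quad(1\le k\le K).
\]
Thus $C_k$ allows the $k$th likelihood to be undone. Let
$\Delta=\{y\in C_0:\tau(y)=1\}$.

\begin{definition}[Optimal and Indecomposable Sets]
A set $S$ is \emph{optimal in $R$} if $S=M_R(y)$ for some $y\in\Delta$. For
$0\le k\le K$, it is \emph{$k$-indecomposable} if it is not a disjoint union
of two or more sets of the form $M_S(x)$, $x\in C_k$.
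\end{definition}

Since $C_0\subseteq C_k$, every $k$-indecomposable set is $0$-indecomposable.

\begin{lemma}[Limiting Supports]\label{lem:support}
Let $x^i\in C_k$ and $T_{x^i}P\to Q$, with $\supp P=R$ and $\supp Q=S$. Then
$S=M_R(x)$ for some $x\in C_k$. If $k=0$ and $\tau(x^i)\to\infty$, then $S$ is
optimal in $R$.
\end{lemma}

\begin{proof}
Fix $\theta_0\in S$ and put $L(x)=(a_x(\theta)-a_x(\theta_0))_{\theta\in R}$.
Then $L(x^i)$ is bounded on $S$ and tends to $-\infty$ on $R\setminus S$. If
$S=R$, take $x=0$ for the first assertion and a cluster point of
$x^i/\tau(x^i)$ for the second.

Otherwise, let $t_i=\min_{R\setminus S}(-L(x^i))\to\infty$. The cone
$L(C_k)+\{v\ge0:v|_S=0\}$ is finitely generated, hence closed. For large $i$
it contains the vector equal to $L(x^i)/t_i$ on $S$ and to $-1$ elsewhere, so
it contains $-\mathbf 1_{R\setminus S}$. Thus some $x\in C_k$ has $L(x)=0$ on
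$S$ and $L(x)\le-1$ elsewhere. This $x$ is nonzero, so for $k=0$ it can be
rescaled into $\Delta$.
\end{proof}

Let $\mathcal V_{S,k}$ be the closure of $\{T_xu_S:x\in C_k\}$. The next lemma
underlies all our nonconvergence results.

\begin{lemma}[Indecomposability Gives Extremality]\label{lem:extreme}
If $S$ is $k$-indecomposable, then $u_S$ is an extreme point of
$\co\mathcal V_{S,k}$.
\end{lemma}

\begin{proof}
Let $\mathcal M\subseteq\R_+^S$ be the convex cone generated by
$\mathcal V_{S,k}$. It has a compact base, so it is the closed convex cone
generated by the functions $e^{a_x}|_S$, $x\in C_k$. Hence it contains
$\mathbf 1_S$ and is closed under pointwise products.

Suppose $v\in\mathcal M$ and $1-v\in\mathcal M$. For continuous
$\phi:[0,1]\to\R_+$, the Bernstein approximations
\[
 \sum_{j=0}^n\phi(j/n)\binom njv^j(1-v)^{n-j}
\]
belong to $\mathcal M$ and converge to $\phi(v)$. So the indicator of every
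level set of $v$ lies in $\mathcal M$.

Among partitions of $S$ whose blocks have indicators in $\mathcal M$, choose
one with the most blocks. Let $S'$ be a block, and suppose
$\mathbf 1_{S'}=v+v'$ with $v,v'\in\mathcal M$. Then $v$ vanishes off $S'$, and
$1-v=v'+\mathbf 1_{S\setminus S'}\in\mathcal M$. If $v$ were nonconstant on
$S'$, intersecting its level sets with $S'$ would refine the partition. Thus
$v$ is a multiple of $\mathbf 1_{S'}$, and $u_{S'}$ is an extreme point of
$\co\mathcal V_{S,k}$. In particular $u_{S'}\in\mathcal V_{S,k}$, so
Lemma~\ref{lem:support} gives $S'=M_S(x)$ with $x\in C_k$. By
indecomposability, $S$ is the only block.
\end{proof}

We turn to frequencies. For $g\in\T^r$, let $G$ be the closure of $\Z g$, and
let $\Fr(g)\subseteq\T$ be the group generated by the coordinates of $g$. The
character group of $G$ is isomorphic to $\Fr(g)$. Thus $G$ is the product of a
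finite cyclic group and a torus whose dimension is the rank of $\Fr(g)$. Every
tail of $(ng)_{n\ge0}$ is dense in $G$.

For every $x\in C_k$ and every $g$, there are $t_j\to\infty$ and
$m^j\in C_k\cap\Z^K$ with
\begin{equation}\label{eq:dirichlet}
 m^j-t_jx\to0,\qquad\tau(m^j)g\to0.
\end{equation}
Indeed, lift $g$ to $\tilde g\in\R^r$, use Dirichlet's theorem to make
$t_j(x,\tau(x)\tilde g)$ approach the integer lattice, and round $t_jx$.

\begin{definition}[Frequency Group]
Let $E_S=\{y\in\Delta:a_y\text{ is constant on }S\}$. If $E_S\ne\emptyset$, the
\emph{frequency group} $\Omega_S\subseteq\T$ consists of the values modulo one
of those linear forms $\langle b,\cdot\rangle$, $b\in\Z^K$, that are constant
on $E_S$.
\end{definition}

The group $\Omega_S$ is contained in the group generated modulo one by the
coordinates of any $y\in E_S$, with equality if $E_S=\{y\}$. If
$S\subseteq S'$ and $E_{S'}\ne\emptyset$, then $\Omega_S\subseteq\Omega_{S'}$.

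\begin{lemma}[Return Times]\label{lem:return}
Let $y\in E_S$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m^i\in\N^K$ and $\osc_Sa_{m^i}\to0$, then $\tau(m^i)\omega\to0$ for
all $\omega\in\Omega_S$.
\item Let $\Omega_S\subseteq\Fr(g)$ and $\varepsilon>0$. There are $t>0$ and an
open neighborhood $V$ of $0$ in $G$ such that, for each integer $p\ge t$ with
$pg\in V$, some $m\in\N^K$ satisfies
\[
 \tau(m)=p,\qquad\osc_Sa_m\le\varepsilon,\qquad\|m-py\|_\infty\le t+1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Hoffman's bound states that the distance from $x$ to a nonempty polyhedron
$\{x':Ax'\le\beta\}$ is at most $c_A\|(Ax-\beta)_+\|$, where $c_A$ does not
depend on $\beta$. It gives $\dist(m^i,\tau(m^i)E_S)\to0$. If $b\in\Z^K$ is
constant on $E_S$, it follows that $\tau(m^i)\langle b,y\rangle$ differs by
$o(1)$ from the integer $\langle b,m^i\rangle$.

(b) The sets $t(E_S-y)$ increase with $t$ to a convex cone. The closure $H$ of
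the image of this cone in $\T^K$ is a closed subsemigroup, hence a subgroup. A
character $b\in\Z^K$ annihilates $H$ exactly when it is constant on $E_S$. For
such $b$ we have $\langle b,y\rangle\in\Fr(g)$ modulo one. So if $p_ig\to0$,
every cluster point of $p_iy$ in $\T^K$ lies in $H$.

Take $0<\delta<1/(2K)$ with $2c_0\delta\le\varepsilon$. Choose $V$ so that $py$
is within $\delta$ of $H$ whenever $pg\in V$, and $t$ so that $t(E_S-y)$ is
$\delta$-dense in $H$, both in the supremum metric. For $p$ as in the
statement, there is then $x\in E_S$ such that
\[
 py+t(x-y)=(p-t)y+tx\in pE_S
\]
is within $2\delta$ of an integer vector $m$. By the choice of $\delta$, this
$m$ has all the required properties.
\end{proof}

\section{Limit Tori}\label{sec:tori}

\subsection{Identification of the Limit Set}

The \emph{limit set} of $\mathcal P$ is the set of Hausdorff cluster points of
its orbit.

\begin{definition}[Quasi-Periodic Orbits]
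The orbit of $\mathcal P$ is \emph{asymptotically quasi-periodic} if there are
$g\in\T^r$ and a continuous $\Phi:G\to\Cred_\Theta$ such that
\begin{equation}\label{eq:qp}
 d_H\bigl(\B^n(\mathcal P),\Phi(ng)\bigr)\longrightarrow0.
\end{equation}
It is \emph{quasi-periodic} if all these distances are zero.
\end{definition}

In either case the limit set is $\Phi(G)$, and $\B(\Phi(z))=\Phi(z+g)$ by
continuity of $\B$. The limit set is then minimal, meaning that each of its
orbits is dense in it. If $g=0$, the orbit converges.

Fix $\mathcal P$ and $g$. For $z\in G$, let $\mathcal L(z)$ be the set of all
limits
\begin{equation}\label{eq:L}
 Q=\lim_iT_{m^i}P_i,\qquad
 P_i\in\mathcal P,\quad m^i\in\N^K,\quad\tau(m^i)\to\infty,\quad
 \tau(m^i)g\to z.
\end{equation}
These sets are nonempty, and $\mathcal L$ has closed graph. Call
$Q\in\mathcal L(z)$ \emph{persistent} if $\dist(Q,\mathcal O_n)\to0$ as
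$n\to\infty$ and $ng\to z$.

\begin{lemma}[Persistence]\label{lem:persist}
Put $\Phi(z)=\co\mathcal L(z)$. Let $Q$ be as in \eqref{eq:L}, with support
$S$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the extreme points of every $\Phi(z)$ are persistent, then $\Phi$ is
continuous and \eqref{eq:qp} holds.
\item If $Q$ is extreme in $\Phi(z)$, then $S$ is $k$-indecomposable for $k=0$
and for each $k\ge1$ with $m^i_k\to\infty$.
\item If $\mathcal P\subseteq\Prob(R)$, $S\subseteq M_R(y)$ for some
$y\in\Delta$, and $\Omega_S\subseteq\Fr(g)$, then $Q$ is persistent.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $n\to\infty$ and $ng\to z$, the set $\mathcal O_n$ eventually lies in
any neighborhood of $\mathcal L(z)$. Together with persistence, this gives
$\B^n(\mathcal P)\to\Phi(z)$. If $z_j\to z$, choose $n_j\ge j$ with $n_jg$
within $1/j$ of $z_j$ and $\B^{n_j}(\mathcal P)$ within $1/j$ of $\Phi(z_j)$.
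This shows that $\Phi(z_j)\to\Phi(z)$. Compactness of $G$ now gives
\eqref{eq:qp}.

(b) If $m\in C_k\cap\Z^K$, then $m^i+m\in\N^K$ for large $i$, so
$T_mQ\in\mathcal L(z+\tau(m)g)$. By \eqref{eq:basic}, \eqref{eq:dirichlet},
and the closed graph property, $Q(\,\cdot\mid M_S(x))\in\mathcal L(z)$ for
every $x\in C_k$. A decomposition of $S$ would express $Q$ as a proper mixture
of these measures.

(c) Given $\varepsilon>0$, take $t$, $V$, and $m=m(p)$ from
Lemma~\ref{lem:return}(b). Fix $\theta_0\in S$. The functions
$a_{m(p)}-a_{m(p)}(\theta_0)$ are at least $-\varepsilon$ on $S$. They are at
most $c_0(t+1)$ on $R$, because $\theta_0$ maximizes $a_y$ there. Writing
$Q_i=T_{m^i}P_i$, we deduce that $T_{m(p)}Q_i-T_{m(p)}Q\to0$ uniformly in $p$.
Also $\|T_{m(p)}Q-Q\|\le\varepsilon$ by \eqref{eq:basic}.

Fix $i$ so large that $z-\tau(m^i)g\in V$ and
$\|T_{m(p)}Q_i-Q\|\le2\varepsilon$ for all admissible $p$. When $n$ is large
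and $ng$ is near $z$, the integer $p=n-\tau(m^i)$ is admissible, and
$T_{m(p)}Q_i\in\mathcal O_n$.
\end{proof}

For $R\subseteq\Theta$, define the finitely generated group
\[
 \Lambda_R\coloneqq\sum\{\Omega_S:S\text{ is optimal in }R
 \text{ and $0$-indecomposable}\}.
\]

\begin{theorem}[The Limit Set Is a Rotation]\label{thm:torus}
Let $g$ list generators of the summands of $\Lambda_R$. If every member of
$\mathcal P\in\Cred_\Theta$ has support $R$, then \eqref{eq:qp} holds for a
continuous $\Phi:G\to\Cred_\Theta$. If $\mathcal P$ is a singleton, then $\Phi$
is injective. Thus, on the limit set of a precise prior with support $R$, the
update is conjugate to a minimal rotation of the dual group of $\Lambda_R$.
\end{theorem}

\begin{proof}
Let $Q$ in \eqref{eq:L} be extreme in $\co\mathcal L(z)$, with support $S$. We
may assume that $P_i\to P\in\mathcal P$. Then $P_i/P\to1$ on $R$, so
$T_{m^i}P\to Q$. By Lemma~\ref{lem:support}, $S$ is optimal in $R$, and by
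Lemma~\ref{lem:persist}(b) it is $0$-indecomposable. Parts (c) and (a) of that
lemma give \eqref{eq:qp}.

Now let $\mathcal P$ be a singleton. After conjugating by a tilt, we may take
$\mathcal P=\{u_R\}$. Suppose $\Phi(z)=\Phi(z+\zeta)$. Applying $\B^n$ with
$ng\to-z$ gives $\Phi(0)=\Phi(\zeta)$.

Let $S=M_R(y)$, $y\in\Delta$, be $0$-indecomposable. By \eqref{eq:basic} and
\eqref{eq:dirichlet}, $u_S\in\mathcal L(0)$. Hence $u_S$ is a mixture of
members of $\mathcal L(\zeta)$, all carried by $S$. Conditioning \eqref{eq:L}
on $S$ shows that these members belong to $\mathcal V_{S,0}$. By
Lemma~\ref{lem:extreme}, they equal $u_S$. So there are $m^i\in\N^K$ with
$\tau(m^i)g\to\zeta$ and $\osc_Sa_{m^i}\to0$. By Lemma~\ref{lem:return}(a), the
coordinates of $\zeta$ that correspond to generators of $\Omega_S$ vanish.
Since $S$ was arbitrary, $\zeta=0$.
\end{proof}

\begin{corollary}[Finitely Generated Credal Sets]\label{cor:fg}
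Every finitely generated credal set has an asymptotically quasi-periodic
orbit. All these orbits converge if and only if $\Omega_S=0$ for every
$0$-indecomposable $S$ with $E_S\ne\emptyset$.
\end{corollary}

\begin{proof}
We have $\B^n(\co\{P_1,\ldots,P_s\})=\co\bigcup_j\B^n(\{P_j\})$, so the first
assertion and sufficiency follow from Theorem~\ref{thm:torus}. For necessity,
such a set $S$ is optimal in itself. Hence $\Omega_S\subseteq\Lambda_S$, and we
apply the theorem to $\{u_S\}$.
\end{proof}

\subsection{The Largest Dimension}

Different faces of the simplex can carry independent frequencies. As a result,
a limit set can have much larger dimension than the simplex itself. Put
$\beta_n=\binom n{\lfloor n/2\rfloor}$.

\begin{theorem}[Sharp Dimension Bound]\label{thm:dimension}
Over all finite families of positive likelihoods on $d$ points, the largest
dimension of the limit set of a precise prior is $0$ for $d\le2$, is $1$ for
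$d=3$, and is $2\beta_{d-3}$ for $d\ge4$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The claimed value is nondecreasing in $d$, so it suffices
to bound the rank of $\Lambda_\Theta$. Put $\alpha(\theta)=(a_k(\theta))_k$.
Merging points with the same $\alpha$ does not change $\Lambda_\Theta$, so
assume that $\alpha$ is injective. In this proof, optimal means optimal in
$\Theta$. Let $U$ consist of the $\theta$ for which $\{\theta\}$ is optimal,
and let $q=|U|$.

Each vertex of the pointed polyhedron $\co\alpha(\Theta)-\R_+^K$ is the unique
maximizer of some $y\in\Delta$, and so lies in $\alpha(U)$. Thus every $\theta$
admits $\lambda_\theta\in\Prob(U)$ with
\begin{equation}\label{eq:dom}
 a_k(\theta)\le\lambda_\theta a_k\qquad(1\le k\le K).
\end{equation}
Let $S=M_\Theta(y)$ be optimal and $\theta\in S$. Averaging \eqref{eq:dom}
against $y$ shows that $\supp\lambda_\theta\subseteq S$, and that equality
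holds whenever $y_k>0$. So a vector $x\in\Delta$ with
$\supp x\subseteq\supp y$ lies in $E_S$ as soon as $a_x$ is constant on
$S\cap U$. With $\tau(x)=1$, these are at most $q$ linear equations. A basic
nonnegative solution has at most $q$ nonzero coordinates, which sum to one.
Hence $\Omega_S$ has rank at most $q-1$.

Singletons have trivial frequency group. Let $\mathscr S$ be the family of
optimal $0$-indecomposable sets with at least two points, which we may assume
is nonempty. No member of $\mathscr S$ is a disjoint union of smaller optimal
sets. In particular, none is contained in $U$, and $q\le d-1$.

Suppose $S,S'\in\mathscr S$ and $S\setminus U\subseteq S'$. The nonempty set
$S\cap S'$ is optimal, as we see by averaging the two defining vectors. Since
$S$ is the disjoint union of $S\cap S'$ and singletons from $U$, we get
$S\subseteq S'$. The maximal members of $\mathscr S$ therefore have pairwise
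incomparable traces on $\Theta\setminus U$. By Sperner's theorem there are at
most $\beta_{d-q}$ of them. Their frequency groups generate $\Lambda_\Theta$,
so
\[
 \operatorname{rank}\Lambda_\Theta\le\max_{1\le q\le d-1}(q-1)\beta_{d-q}.
\]
This gives the bound for $d\le3$. Since $\frac32\le\beta_{n+1}/\beta_n\le2$ for
$n\ge1$, the maximum for $d\ge4$ is attained at $q=3$.

\emph{Lower bound.} For $d=3$, see Example~\ref{ex:four}(ii) below. For
$d\ge4$, write $\Theta=U\sqcup D$ with $|U|=3$. Let $I$ range over the
$\beta_{d-3}$ subsets of $D$ of size $\lceil|D|/2\rceil$. Choose positive
probability vectors $y^I\in\R^U$ so that the number $1$ and the first two
coordinates of all the $y^I$ are linearly independent over $\mathbb Q$. For
each $I$ and $\eta\in U$, define a log-likelihood by
\[
 a_{I,\eta}=\frac{\mathbf 1_{\{\eta\}}-1/3}{y^I_\eta}\ \text{ on }U,\qquad
 a_{I,\eta}=0\ \text{ on }I,\qquad
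 a_{I,\eta}=-1\ \text{ on }D\setminus I.
\]
Regard $y^I$ as a point of $\Delta$ carried by the indices $(I,\eta)$, and put
$S=U\cup I$. Then $a_{y^I}=-\mathbf 1_{D\setminus I}$, so $S$ is optimal.

For $x\in C_0$, the function $a_x$ has mean zero on $U$ and is nonpositive on
$D$. So if $M_S(x)$ meets $I$, it contains $U$. In a partition of $S$ into such
sets, one block must therefore contain both $I$ and $U$. Thus $S$ is
$0$-indecomposable.

Finally, if $x\in E_S$, then $a_x=0$ on $S$. The values on $I$ force
$x_{I',\eta}=0$ for $I'\ne I$, and the values on $U$ then force $x=y^I$. Hence
$\Lambda_\Theta$ contains the coordinates of every $y^I$, and has rank at least
$2\beta_{d-3}$.
\end{proof}

\section{Classification on the Full Credal Hyperspace}
\label{sec:classification}

A general credal set can have infinitely many extreme points accumulating at
the boundary of the simplex. Tilting may bring these into view one after
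another. The following notion locates the faces where this matters.

\begin{definition}[Critical Pair]
A pair $(S,k)$, with $1\le k\le K$, is \emph{critical} if $S$ is
$k$-indecomposable and $w_k$ is not constant on $S$.
\end{definition}

Consider three conditions, each of which implies the previous one.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item For every critical $(S,k)$, there is $x\in C_k$ with $\tau(x)\ne0$ such
that $a_x$ is constant on $S$.
\item For every critical $(S,k)$, there is $y\in\Delta$ with
$S\subseteq M_\Theta(y)$.
\item Condition (A2) holds, and $\Omega_S=0$ for every critical $(S,k)$.
\end{enumerate}
The first two can be tested by finitely many linear feasibility problems.

We call $\B$ \emph{universal} if, for every homeomorphism $\varphi$ of a
compact metric space $Y$, there is a continuous injection
$\iota:Y\to\Cred_\Theta$ with $\B\circ\iota=\iota\circ\varphi$. A universal map
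has infinite topological entropy and periodic points of every period.

\begin{theorem}[Classification of Bayesian Hull Dynamics]\label{thm:main}
Let $\Theta$ be finite and let $w_1,\ldots,w_K$ be positive.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every orbit in $\Cred_\Theta$ converges if and only if {\rm(A3)} holds.
\item Every orbit is asymptotically quasi-periodic if and only if {\rm(A2)}
holds. If {\rm(A2)} fails, some limit set is not minimal.
\item If {\rm(A1)} holds, then $\B$ has zero topological entropy, and every
credal set in the support of a $\B$-invariant Borel probability measure has a
quasi-periodic orbit.
\item If {\rm(A1)} fails, then $\B$ is universal. Moreover, there is
$f:\Theta\to\R$ such that, for every sequence $(s_n)_{n\ge0}$ in $[0,1]$, some
$\mathcal P\in\Cred_\Theta$ satisfies
\[
 \max_{Q\in\B^n(\mathcal P)}Qf=s_n\qquad\text{for all }n\ge0.
\]
\end{enumerate}
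\end{theorem}

\begin{example}[Four Classes on Three Points]\label{ex:four}
Let $\Theta=\{1,2,3\}$ and $w_k=(1,b_k,b_k^2)$. Each $M_\Theta(x)$ is $\{1\}$,
$\{3\}$, or $\Theta$, so $\Theta$ is $k$-indecomposable for all $k$. A two
point set on which $w_k$ is nonconstant is split by $\pm e_k$. The critical
pairs are thus the $(\Theta,k)$ with $b_k\ne1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $b=(\frac12,1,3)$, we have $e_2\in E_\Theta$. Hence
$\Omega_\Theta=0$, and every orbit converges.
\item For $b=(\frac12,3)$, we have $E_\Theta=\{(\log_63,\log_62)\}$. Condition
(A2) holds, and the limit set of each precise prior of full support is a circle
carrying an irrational rotation.
\item For $b=(2,3)$, the vectors $\pm(\log3,-\log2)$ verify (A1), while
$E_\Theta=\emptyset$. The entropy is zero, but some limit set is not minimal.
\item For the single likelihood $(1,2,4)$, condition (A1) fails, and $\B$ is
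universal.
\end{enumerate}
\end{example}

\subsection{Convergence and Quasi-Periodicity}

Under (A2), Lemma~\ref{lem:persist} handles limit points whose support belongs
to a critical pair. The next lemma will handle the others.

\begin{lemma}[Ties Outside Optimal Sets]\label{lem:ties}
Assume {\rm(A2)}. Let $S$ be $0$-indecomposable and contained in no set optimal
in $\Theta$. If $a_k$ is constant on $S$, then this constant is
$\min_\Theta a_k$.
\end{lemma}

\begin{proof}
Fix $\theta_0\in S$ and put $\gamma(\lambda,x)=\lambda a_x-a_x(\theta_0)$. For
each $y\in E_S$, some point of $\Theta$ has a larger value of $a_y$ than
$\theta_0$. By the minimax theorem, there is $\lambda\in\Prob(\Theta)$ with
$\gamma(\lambda,y)>0$ for all $y\in E_S$.

Suppose $a_k(\eta)<a_k(\theta_0)$, so that $\gamma(\delta_\eta,e_k)<0$. As
$e_k\in E_S$, there is $t\in(0,1)$ for which $\mu=(1-t)\lambda+t\delta_\eta$
satisfies $\min_{E_S}\gamma(\mu,\cdot)=0$. Let $y$ attain this minimum, and put
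$S'=S\cup\supp\mu$. Since $\gamma(\lambda,y)>0$, the function $a_y$ is
nonconstant on $S'$. Choose $l$ with $y_l>0$ and $a_l$ nonconstant on $S'$.

Consider a partition of $S'$ into blocks $M_{S'}(x)$, $x\in C_l$. For large $c$
we have $x+cy\in C_0\setminus\{0\}$, and a block that meets $S$ has trace
$M_S(x)=M_S(x+cy)$ on $S$. Since $S$ is $0$-indecomposable, one block
$M_{S'}(x)$ contains $S$. For this block, $x+cy$ is a positive multiple of a
point of $E_S$. Hence
\[
 \gamma(\mu,x)=\gamma(\mu,x+cy)\ge0.
\]
But $a_x(\theta_0)=\max_{S'}a_x$, so the block also contains $\supp\mu$, and
equals $S'$. Thus $(S',l)$ is critical. By (A2), $S'$ lies in an optimal set,
contrary to the assumption on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
\emph{Sufficiency.} Assume (A2), and let $g$ list generators of $\Omega_S$ for
all critical $(S,k)$. Under (A3), take $g=0$. Fix any $\mathcal P$. By
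Lemma~\ref{lem:persist}(a), it is enough to prove that each extreme point $Q$
of $\co\mathcal L(z)$ is persistent.

Write $Q$ as in \eqref{eq:L}, and put $S=\supp Q$. After passing to a
subsequence, $m^i=m+\tilde m^i$, where $m\in\N^K$ is fixed, and the coordinates
of $\tilde m^i\in\N^K$ tend to infinity on a nonempty set $J$ and vanish off
$J$. By Lemma~\ref{lem:persist}(b), $S$ is $k$-indecomposable for all $k\in J$.

If some $a_k$, $k\in J$, is nonconstant on $S$, then $(S,k)$ is critical, and
Lemma~\ref{lem:persist}(c) applies with $R=\Theta$. Otherwise $e_k\in E_S$ for
$k\in J$, so $\Omega_S=0$. The same lemma then applies if $S$ lies in a set
optimal in $\Theta$.

In the remaining case, Lemma~\ref{lem:ties} shows that $a_{\tilde m^i}$ equals
its minimum throughout $S$. Thus $T_{-\tilde m^i}$ preserves conditional laws
on $S$ and does not decrease the mass of $S$. It follows that
\[
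 T_mP_i=T_{-\tilde m^i}(T_{m^i}P_i)\longrightarrow Q,
\]
so $Q\in T_m[\mathcal P]$. Since $T_kQ=Q$ for $k\in J$, we have
$Q\in\mathcal O_n$ for all $n\ge\tau(m)$.

\emph{Necessity in (b).} Let $(S,k)$ be critical, with $S$ contained in no set
optimal in $\Theta$. Let $\mathcal W$ be the compact set of those
$Q\in\Prob(\Theta)$ that vanish at some point of $S$ and satisfy
$Q|_S\in\R_+\mathcal V_{S,k}$. Its members carried by $S$ lie in
$\mathcal V_{S,k}\setminus\{u_S\}$. So $u_S\notin\co\mathcal W$ by
Lemma~\ref{lem:extreme}. Choose a closed convex neighborhood $\mathcal N$ of
$\co\mathcal W$ that omits $u_S$.

The measure $P_\infty=\lim_nT_{-ne_k}u_S$ has support $M_S(-e_k)\subsetneq S$.
Hence $T_mP_\infty\in\mathcal W$ for all $m\in\N^K$. We now choose measures of
full support,
\[
 P_j=(1-\varepsilon_j)T_{-n_je_k}u_S+\varepsilon_ju_{\Theta\setminus S},
\]
with $P_j=T_{-n_je_k}u_S$ if $S=\Theta$, and integers $0=N_0<N_1<\cdots$. Given
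$N_{j-1}$, take $n_j\ge j$ large and then $\varepsilon_j>0$ small, so that
\[
 \|T_{n_je_k}P_j-u_S\|\le1/j,\qquad
 \B^n(\{P_j\})\subseteq\mathcal N\quad\text{for }n\le N_{j-1}+j.
\]
This is possible because $P_j$ can be made as close to $P_\infty$ as we wish.
By Lemma~\ref{lem:support}, a limit of $T_mP_j$ with $m\in\N^K$ and
$\tau(m)\to\infty$ has optimal support. That support does not contain $S$, so
the limit belongs to $\mathcal W$. We can therefore choose $N_j$ with
$\B^n(\{P_j\})\subseteq\mathcal N$ for all $n\ge N_j$.

Let $\mathcal P=\clco\{P_j:j\ge1\}$. Then $\B^n(\mathcal P)\subseteq\mathcal N$
whenever $N_j\le n\le N_j+j$. The orbit of a cluster point of
$\B^{N_j}(\mathcal P)$ thus consists of subsets of $\mathcal N$, whereas a
cluster point of $\B^{n_j}(\mathcal P)$ contains $u_S$. So the limit set of
$\mathcal P$ is not minimal.

\emph{Necessity in (a).} If every orbit converges, then (A2) holds by (b). Each
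critical $S$ is then $0$-indecomposable with $E_S\ne\emptyset$, and
Corollary~\ref{cor:fg} gives $\Omega_S=0$.
\end{proof}

\subsection{Zero Entropy}

Under (A1), each extreme point splits into pieces that can be transported far
into the future or far into the past. Along a recurrent orbit, these pieces can
be reassembled.

\begin{lemma}[Partitions with Nonzero Time]\label{lem:partition}
Assume {\rm(A1)}. For all $S$ and $1\le k\le K$, there is a partition of $S$
into sets $M_S(x)$ with $x\in C_k$ and $\tau(x)=\pm1$.
\end{lemma}

\begin{proof}
By rescaling, it suffices to obtain $\tau(x)\ne0$. We use induction on $|S|$.
If $S$ is $k$-indecomposable, take the single block $S$, with $x$ given by (A1)
if $(S,k)$ is critical and $x=e_k$ if it is not. Otherwise, partition $S$ into
smaller sets $S'=M_S(x)$, $x\in C_k$. By induction, each $S'$ is partitioned
into sets $M_{S'}(x')$ with $x'\in C_k$ and $\tau(x')\ne0$. For small
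$\varepsilon>0$, we have $M_{S'}(x')=M_S(x+\varepsilon x')$ and
$\tau(x+\varepsilon x')\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix such a partition for every $(S,k)$. Let $g$ list, modulo one, the
coordinates of all the vectors $x$ involved. Let $|p|_g$ be the supremum
distance from $pg$ to $0$, and put $c=\max\{c_0,4K\}$.

Let $(\mathcal P_n)_{n\in\Z}$ satisfy $\B(\mathcal P_n)=\mathcal P_{n+1}$.
Suppose that there are $n_i^+\to\infty$ and $n_i^-\to-\infty$ with
\begin{equation}\label{eq:rec}
 n_i^\pm g\to0,\qquad
 \mathcal P_{n+n_i^\pm}\to\mathcal P_n\quad\text{for every }n.
\end{equation}
We claim that
\begin{equation}\label{eq:lip}
 d_H(\mathcal P_n,\mathcal P_{n'})\le c\,|n-n'|_g
 \qquad\text{for all }n,n'.
\end{equation}
Property \eqref{eq:rec} is invariant under time shifts. By convexity, it is
therefore enough to show $\dist(Q,\mathcal P_p)\le c|p|_g$ for $p\in\Z$ and $Q$
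extreme in $\mathcal P_0$. We may assume $|p|_g<1/(2K)$, since all distances
are at most $2$.

For each $N$, extremality gives $Q\in T_{m^N}[\mathcal P_{-N}]$ with
$m^N\in\N^K$ and $\tau(m^N)=N$. Some coordinate $k$ of $m^N$ is unbounded.
Given $m\in C_k\cap\Z^K$, we can choose $N$ with $m+m^N\in\N^K$, so
\begin{equation}\label{eq:transport}
 T_mQ\in\mathcal P_{\tau(m)}\qquad\text{for all }m\in C_k\cap\Z^K.
\end{equation}

Put $S=\supp Q$, and let $M_S(x)$ be a block of the partition for $(S,k)$. Let
$p_i=p+n_i^\pm$, with the sign of $\tau(x)$. Round $|p_i|x$ to the nearest
integer vector $|p_i|x+r^i\in C_k$. Then
$\|r^i\|_\infty\le|p_i|_g=|p|_g+o(1)$. For large $i$, the rounded vector
therefore has coordinate sum $|p_i|\tau(x)=p_i$, and \eqref{eq:transport}
gives
\[
 T_{r^i}T_{|p_i|x}Q\in\mathcal P_{p_i}.
\]
Along a subsequence we obtain $T_rQ(\,\cdot\mid M_S(x))\in\mathcal P_p$ with
$\|r\|_\infty\le|p|_g$. By \eqref{eq:basic}, $Q(\,\cdot\mid M_S(x))$ is within
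$c_0|p|_g$ of $\mathcal P_p$. Since $Q$ is a mixture of these conditional laws,
\eqref{eq:lip} follows.

Now lift a $\B$-invariant probability measure to the space of two-sided orbits,
and take its product with Haar measure on $G$. The product is invariant under
the shift combined with rotation by $g$. Poincar\'e recurrence in both
directions gives \eqref{eq:rec} almost surely. So the closed set of those
$\mathcal P$ whose forward orbit satisfies \eqref{eq:lip} has full measure, and
contains the support. For such $\mathcal P$, the map
$ng\mapsto\B^n(\mathcal P)$ is well defined and extends to a Lipschitz map
$\Phi$ on $G$. Thus the orbit is quasi-periodic.

An ergodic measure has a generic point in its support. It is therefore carried
by one set $\Phi(G)$, on which $\B$ is a factor of a rotation, and it has zero
entropy. The variational principle completes the proof.
\end{proof}

\subsection{Universality}

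When (A1) fails, we can store an arbitrary closed subset of the real line in a
credal set, in such a way that updating translates it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let the critical pair $(S,k)$ violate (A1). For $t\in\R$ and $r>0$, define
nonempty compact subsets of $\mathcal V_{S,k}$ by
\[
 \mathcal F_t\coloneqq\overline{\{T_xu_S:x\in C_k,\ \tau(x)=t\}},\qquad
 \mathcal W_r\coloneqq\overline{\bigcup_{|t|\ge r}\mathcal F_t},\qquad
 \mathcal F_\infty\coloneqq\bigcap_{r>0}\mathcal W_r.
\]
For $t\in\R\cup\{\infty\}$, $s\in\R$, and every $l$, we have
\begin{equation}\label{eq:shift}
 T_{se_k}[\mathcal F_t]=\mathcal F_{t+s},\qquad
 T_l[\mathcal F_t]\subseteq\mathcal F_{t+1}.
\end{equation}

Suppose $u_S\in\mathcal W_r$. Then $\osc_Sa_{x^i}\to0$ for some $x^i\in C_k$
with $|\tau(x^i)|\ge r$, and after rescaling we may take $\tau(x^i)=\pm1$.
Linear images of $C_k$ are closed, so some $x\in C_k$ has $\tau(x)=\pm1$ and
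$a_x$ constant on $S$. This contradicts the choice of $(S,k)$.
Lemma~\ref{lem:extreme} now gives
\begin{equation}\label{eq:visible}
 u_S\notin\co\mathcal W_r\qquad\text{for every }r>0.
\end{equation}

Let $\mathscr X$ be the space of closed sets $N\subseteq\R$. Give it the
Hausdorff topology of the sets $N\cup\{\infty\}$ in the circle
$\R\cup\{\infty\}$. Define
\[
 \Psi(N)\coloneqq\co\Bigl(\mathcal F_\infty\cup\bigcup_{t\in N}\mathcal F_t\Bigr).
\]
By \eqref{eq:shift}, $\mathcal F_t$ depends continuously on $t\in\R$. For large
$|t|$, it lies in any given neighborhood of $\mathcal F_\infty$. Hence the
union above is compact and depends continuously on $N$, so
$\Psi:\mathscr X\to\Cred_\Theta$ is continuous. Again by \eqref{eq:shift},
\[
 T_{se_k}[\Psi(N)]=\Psi(N+s),\qquad\B(\Psi(N))=\Psi(N+1).
\]
By \eqref{eq:visible}, $u_S\in\Psi(N)$ exactly when $0\in N$. Consequently
$T_{te_k}u_S\in\Psi(N)$ exactly when $t\in N$, and $\Psi$ is injective.

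Let $\varphi$ be a homeomorphism of a compact metric space $Y$. Choose
continuous functions $\phi_j:Y\to[1,2]$, $j\ge1$, that separate points, and put
\[
 N(\xi)\coloneqq\Z\cup\{3^{-j}\phi_j(\varphi^n\xi)-n:n\in\Z,\ j\ge1\}.
\]
This set is closed. It depends continuously on $\xi$, since finitely many pairs
$(n,j)$ determine it to any given accuracy. It determines $\xi$, because its
only point in $[3^{-j},2\cdot3^{-j}]$ is $3^{-j}\phi_j(\xi)$. Finally,
$N(\varphi\xi)=N(\xi)+1$. Thus $\iota=\Psi\circ N$ proves universality.

For the last assertion, use \eqref{eq:visible} to find $f$ with $u_Sf=1$ and
$Qf<0$ on $\mathcal W_{1/2}$. The function $\psi(t)=\max_{Q\in\mathcal F_t}Qf$
is continuous, with $\psi(0)\ge1$ and $\psi(\frac12)<0$. Choose
$t_n\in[0,\frac12]$ with $\psi(t_n)=s_n$, and put $N=\{t_n-n:n\ge0\}$. The set
$N+n$ contains $t_n$, and its other points have absolute value at least
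$\frac12$. So the maximum of $Qf$ over $\B^n(\Psi(N))=\Psi(N+n)$ is $s_n$.
\end{proof}

\begin{remark}[A Single Likelihood]
Let $K=1$. If $w_1$ takes at most two values, there is no critical pair, and
every orbit converges. If it takes at least three, then $(\Theta,1)$ is
critical and violates (A1). Thus ordinary elementwise Bayesian updating is
universal on credal sets, although it converges from every precise prior.
\end{remark}

\section{Generic Likelihood Families}\label{sec:generic}

For most likelihoods, the classification reduces to a dominance test. Define
\[
 v(\theta)\coloneqq\max_{\lambda\in\Prob(\Theta\setminus\{\theta\})}\,
 \min_k\bigl(\lambda a_k-a_k(\theta)\bigr)
 =\min_{y\in\Delta}\,\max_{\eta\ne\theta}\bigl(a_y(\eta)-a_y(\theta)\bigr),
\]
where the equality is the minimax theorem. Call $\theta$ \emph{strictly
dominated} if $v(\theta)>0$. By Lemma~\ref{lem:support}, \eqref{eq:basic}, and
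\eqref{eq:dirichlet}, these are exactly the parameters whose upper probability
tends to zero from a precise prior of full support.

Let $|\Theta|\ge3$. We say that the family is in \emph{general position} if
each $a_k$ is injective, no two of the $a_k$ are proportional modulo constants,
and $v(\theta)\ne0$ for all $\theta$. The exceptional families form a closed
Lebesgue null set. For the last condition, note that adding $t$ to all the
numbers $a_k(\theta)$ lowers $v(\theta)$ by $t$.

\begin{corollary}[Generic Dichotomy]\label{cor:generic}
Let the family be in general position. If every strictly dominated parameter
minimizes every $w_k$, then all orbits converge. Otherwise $\B$ is universal.
In particular, $\B$ is universal if two parameters are strictly dominated.
\end{corollary}

\begin{proof}
In the first case, fix $k$. If $v(\theta)<0$, then $\{\theta\}=M_\Theta(y)$ for
some $y\in\Delta$. If $v(\theta)>0$, then $\{\theta\}=M_\Theta(-e_k)$. So only
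singletons are $k$-indecomposable, no pair is critical, and (A3) holds.

In the second case, let $\theta$ be strictly dominated and fail to minimize
some likelihood. The linear forms
$\ell_l(\lambda)=\sum_{\eta\ne\theta}\lambda(\eta)(a_l(\eta)-a_l(\theta))$ are
pairwise linearly independent. The relative interior of
$\Prob(\Theta\setminus\{\theta\})$ contains a point where all of them are
positive, and a point where one is negative. After a small perturbation, no two
forms vanish together on the segment between these points. So the segment
contains a point $\lambda$ with $\ell_k(\lambda)=0$ for one $k$, and
$\ell_l(\lambda)>0$ for all $l\ne k$.

For $x\in C_k$, it follows that
\[
 \lambda a_x-a_x(\theta)=\sum_{l\ne k}x_l\ell_l(\lambda)\ge0.
\]
Since $\lambda$ charges every point other than $\theta$, a set $M_\Theta(x)$
that contains $\theta$ equals $\Theta$. Hence $(\Theta,k)$ is critical. If
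$a_x$ is constant, the same identity gives $x_l=0$ for $l\ne k$, and then
$x=0$. Thus (A1) fails.
\end{proof}

\begin{corollary}[Infinite Parameter Spaces]
Let $\Theta$ be an infinite compact metric space, and let $K\ge1$. Then $\B$ is
universal for an open dense set of $K$-tuples of positive continuous
likelihoods, in the uniform topology.
\end{corollary}

\begin{proof}
Consider the families for which some $\theta_1,\theta_2,\theta_3$ satisfy
$a_k(\theta_1)<a_k(\theta_2)<a_k(\theta_3)$ for all $k$, and the ratios
\[
 \frac{a_k(\theta_3)-a_k(\theta_2)}{a_k(\theta_2)-a_k(\theta_1)},
 \qquad1\le k\le K,
\]
are distinct. These families form an open set. The set is dense, since we can
choose three points near an accumulation point, change the values there
slightly, and extend the changes by Tietze's theorem.

On the three points, such a family is in general position, and $\theta_1$ and
$\theta_2$ are strictly dominated. The credal sets carried by these points form
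a compact invariant subset of $\Cred_\Theta$, to which
Corollary~\ref{cor:generic} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a finite parameter space, the long run behavior of the Bayesian hull update
is governed by the sets of parameters that tilting cannot split. From a precise
prior, their frequencies determine the limit set up to conjugacy. On the full
hyperspace, conditions (A1)--(A3) give exact criteria for zero entropy,
asymptotic quasi-periodicity, and convergence, and the only alternative to zero
entropy is universality. Finitely generated credal sets are dense in the
hyperspace, yet their orbits are always asymptotically quasi-periodic, even
when the update is universal.

We have not obtained rates of approach to the limit set. For infinite $\Theta$,
we have settled only the generic case, and an exact classification remains
open. It would also be interesting to find the analogue of
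Theorem~\ref{thm:main} when the likelihood family is drawn at random at each
step.

\end{document}
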